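# How Many Flat Minima Does It Take to Generalize? Exact Thresholds in Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A flat minimum of the empirical risk can overfit even when the loss is convex and smooth (Schliserman, Vansover-Hager and Koren, 2025). We ask whether a fixed number of flat minima, trained on different data and merged in weight space, can still overfit. For non-negative, convex, $\beta$-smooth losses and models in a ball of radius $D$, the answer is governed by an exact threshold. The average of $k$ arbitrary $r$-flat empirical minima, each fitted to $m$ fresh examples, has population risk $O(\beta D^2/m)$ in every dimension once $k\ge (D/r)^2$. For every smaller $k$, its worst-case risk stays bounded away from zero as $m\to\infty$. Over all merging rules the threshold is exactly $(D/r-1)^2$, and a shrunken average attains it. Flatness is essential: there is an instance on which any four $D/2$-flat minima average to risk $O(\beta D^2/m)$, whereas $k$ sharp minima can average to risk $\Omega(\beta D^2/k)$. We also obtain a dimension-free generalization bound for averaged models in terms of their sharpness-aware training loss. Finally, given a single training set of size $n$, averaging $\lceil(D/r+2)^2\rceil$ flat minima of random subsamples achieves the optimal rate $O(\beta D^2/n)$.

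## 1 Introduction

An overparameterized training objective has many minimizers, and flatness is a long-standing candidate for identifying those that generalize (Hochreiter and Schmidhuber, 1997). Foret et al. (2021) turned this idea into an objective, the *sharpness-aware empirical risk* (SAER)
$$F_S^r(w)=\max_{\|v\|\le r}F_S(w+v),$$
where $F_S$ is the empirical risk on a sample $S$.

Schliserman et al. (2025) tested the idea in smooth stochastic convex optimization (SCO). They call $w$ an *$r$-flat minimum* if the loss vanishes on the whole ball of radius $r$ around $w$. They showed that such a minimum can have constant population risk, even when $r$ is half the radius of the domain, while a sharp minimum of the same objective is optimal. After this result, it is unclear whether the flatness of a model carries any dimension-free statistical information.

In practice, flatness is also invoked to explain why the weights of several models can be averaged (Izmailov et al., 2018; Wortsman et al., 2022; Kaddour et al., 2022). This suggests a question about the same flat minima that, to our knowledge, has not been studied:

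> *Is there a fixed number of flat minima whose average must generalize, although each of them may overfit?*

We show that there is, and we determine the number exactly. It depends only on the ratio between the flatness radius and the radius of the domain. It does not depend on the dimension, the sample size, or the way the minima were found.

Variance reduction does not by itself give this result. The average of $k$ i.i.d. models of norm at most $D$ is within $D/\sqrt k$ of its mean only in the mean-square sense. Much larger deviations can occur with probability $2^{-k}$, however much data each model sees. We instead compare the average with a *random* point of small population risk, constructed so that the distance is at most $D/\sqrt k$ *with probability one*. Flatness of radius $D/\sqrt k$ then absorbs the entire deviation.

### 1.1 Summary of contributions

Below, $k$ is the number of models, $m$ the number of examples per model, $\beta$ the smoothness parameter, $D$ the radius of the domain, and $r\in(0,D]$ the flatness radius.

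1. **Exact thresholds.** As $m\to\infty$, the worst-case risk of the average of $k$ empirical minima that are $r$-flat converges to
$$\tfrac{\beta}{2}\big[D/\sqrt k-r\big]_+^2 .$$
For the best possible merging rule the limit is
$$\tfrac{\beta}{2}\big[D/(1+\sqrt k)-r\big]_+^2 .$$
For $r\le D/2$ we also determine both risks up to constant factors for every $m$ (Theorems 1 and 2).

2. **A separation in favor of flat minima.** On one instance, averaging any four $D/2$-flat minima gives risk $O(\beta D^2/m)$, and matching this by averaging sharp minima can take $\Omega(m)$ of them (Theorem 3).

3. **Sharpness-aware training.** The average of $k\ge(D/r)^2$ runs of sharpness-aware gradient descent has vanishing risk at a fixed radius $r$, without early stopping, provided the problem is $r$-flat (Theorem 4). More generally, the average SAER of $k\ge(D/r)^2$ arbitrary models bounds the risk of their average, up to a dimension-free term (Theorem 5).

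4. **A single training set.** The threshold $(D/r)^2$ for averaging is unchanged when the models are trained on random subsamples of one set of size $n$. With $k\ge (D/r+2)^2$ the risk is at most $2\beta D^2/(n+1)$ (Theorem 6).

### 1.2 Related work

***Flat minima and generalization in SCO.*** The closest work is Schliserman et al. (2025), whose setting and definition of flatness we use. Their results concern a single model. The PAC-Bayes bound of Foret et al. (2021) controls the risk of a single model by its SAER, but depends on the dimension. Empirical risk minimizers (ERMs) in SCO can require a sample size linear in the dimension (Shalev-Shwartz et al., 2010; Feldman, 2016; Carmon et al., 2024), even when the minimizer is unique (Burla and Livni, 2026). Our lower bounds borrow from this literature the device of giving each sample its own nearly orthogonal direction. Our Lemma 3 uses concentration of the empirical gradient at a fixed point, as do Carmon et al. (2024).

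***Model merging.*** One-shot averaging of ERMs has been analyzed under local strong convexity (Zhang et al., 2013), which fails around a flat minimum. Recent work bounds the error of merged models through the stability of the training algorithm (Li et al., 2026) or through flatness-aware PAC-Bayes arguments (arXiv:2512.21288). Our main bounds allow arbitrary training algorithms. Jang et al. (2024) observed that fine-tuned networks lie on a thin shell around a common center, and proposed shrinking their average toward the pre-trained weights. The hard instance in Theorem 2 has the Gaussian geometry they hypothesize. Our shrinkage factor is that of the minimax estimator of a bounded mean (Hodges and Lehmann, 1950).

***Bagging.*** Soloff et al. (2024) prove that bagging any algorithm with outputs in a Hilbert ball has mean-square stability $O(D^2/n+D^2/k)$. The second term does not vanish for fixed $k$, and Theorem 3 shows that a term of this order can appear in the risk of averaged sharp minima. In binary classification, majority votes of ERMs achieve optimal rates (Larsen, 2023), and three ERMs suffice in expectation (Aden-Ali et al., 2024). There a single ERM already learns, and voting removes a logarithmic factor. Here the number of models determines whether there is any dimension-free guarantee.

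***Approachability.*** Blackwell (1956) showed that halfspace conditions force an average to approach a convex set at rate $O(1/\sqrt k)$. Our argument follows this principle. To obtain exact constants we use a different recursion, which carries its rounding error forward as in error-feedback compression (Seide et al., 2014).

## 2 Problem setup

A *problem* consists of a distribution $\mathcal D$ on a set $\mathcal Z$ and a measurable loss $f:\mathbb R^d\times\mathcal Z\to[0,\infty)$. Each $f(\cdot,z)$ is convex and $\beta$-smooth on $\mathbb R^d$. The population and empirical risks are
$$F(w)=\mathbb E_{z\sim\mathcal D}f(w,z),\qquad F_S(w)=\frac1{|S|}\sum_{z\in S}f(w,z).$$
Models lie in $W=\{w:\|w\|\le D\}$. For a function $h$ we write $h^r(w)=\max_{\|v\|\le r}h(w+v)$, which is convex whenever $h$ is.

**Definition 1** (flatness; Schliserman et al., 2025). A point $w$ is an *$r$-flat minimum* of a non-negative function $h$ if $h^r(w)=0$.

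We call a problem *$r$-flat* if some $w^\star\in W$ is an $r$-flat minimum of every $f(\cdot,z)$. An *$r$-flat ERM* is a measurable map $A$ that sends each sample $S$ to an $r$-flat minimum of $F_S$ in $W$. On an $r$-flat problem this is exactly sharpness-aware ERM (SA-ERM), that is, minimization of $F_S^r$ over $W$. Ties may be broken arbitrarily, in a way that can depend on the problem.

Except in Section 5, $S_1,\dots,S_k$ are independent samples from $\mathcal D^m$. Models $w_1,\dots,w_k\in W$ are *adapted* if $w_j$ is a measurable function of $S_1,\dots,S_j$ and of randomness independent of the data. This covers separate training runs, and also successive checkpoints of one run on fresh batches. We consider three ways to merge them.

- ***Plain averaging.*** Return $\bar w=\frac1k\sum_{j=1}^kw_j$.
- ***Shrunken averaging.*** Return $\tilde w=\frac1{k+\sqrt k}\sum_{j=1}^kw_j$.
- ***General merging rules.*** Return $M(w_1,\dots,w_k)\in\mathbb R^d$, for any measurable and possibly randomized $M$. The rule may depend on $d,k,m,r,D,\beta$, but has no access to the losses or the data.

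***Notation.*** The norm is Euclidean, and $B(w,r)$ is the closed ball of radius $r$ around $w$. We write $\Pi_G$ for projection onto a closed convex set $G$, and $[x]_+=\max\{x,0\}$. The two critical radii are
$$\bar\tau=\frac D{\sqrt k},\qquad \tilde\tau=\frac D{1+\sqrt k}.$$

## 3 SA-ERM: Merging generic flat minima

We begin with the upper bound. It allows approximate flat minima, and it also controls the sharpness of the merged model on the population.

**Theorem 1.** *Consider an $r$-flat problem and adapted models satisfying $F^r_{S_j}(w_j)\le\ell$ almost surely for all $j$. Let $(\hat w,\tau)$ be either $(\bar w,\bar\tau)$ or $(\tilde w,\tilde\tau)$. Then for every $r'\ge0$,*
$$\sqrt{\mathbb E F^{r'}(\hat w)}\;\le\;\sqrt\ell+\sqrt{\beta/2}\,\big[\tau+r'-r\big]_++36\sqrt{\beta D^2/m}.$$
*In particular, if each $w_j$ is an $r$-flat minimum of $F_{S_j}$ and $r\ge\tau$, then $\mathbb EF(\hat w)=O(\beta D^2/m)$.*

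For example, take $r=D/2$, where a single flat minimum can have risk $\Omega(\beta D^2)$ (Schliserman et al., 2025, Theorem 1). The average of any four such minima generalizes. So does any single one of them after it is multiplied by $1/2$.

The theorem follows from a decomposition of the merged model into a good point and a surely bounded remainder.

**Lemma 1.** *Under the assumptions of Theorem 1, there is a random point $y\in W$ such that*
$$\|\hat w-y\|\le\tau\ \text{ almost surely},\qquad \sqrt{\mathbb EF^r(y)}\le\sqrt\ell+36\sqrt{\beta D^2/m}.$$

We sketch the argument for plain averaging. The full proof is in Appendix A.1.

*Proof sketch.* Let $G$ be a low sublevel set of $F^r$. A flat empirical minimum may be far from $G$. However, any *fixed* convex set disjoint from $G$ is unlikely to contain one.

Start from $p_0=0$ and define
$$y_j=\Pi_G(p_{j-1}),\qquad p_j=p_{j-1}+w_j-y_j .$$
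The halfspace $\{w:\langle p_{j-1}-y_j,w-y_j\rangle>0\}$ misses $G$ and is determined before $S_j$ is drawn. So $w_j$ is likely to avoid it, and in that case $\|p_j\|^2\le\|p_{j-1}\|^2+D^2$. When $w_j$ does not avoid it, we raise the level of $G$ for that step until it does. The required level has an exponential tail.

Thus $\|p_k\|\le D\sqrt k$ always holds, and $y=\frac1k\sum_jy_j$ satisfies $\bar w-y=p_k/k$. ∎

The next theorem shows that neither critical radius can be improved.

**Theorem 2.** *Let $k,m\ge1$, $r\ge0$ and $\gamma\in(0,1)$. There is a dimension $d=O(\gamma^{-2}m\log(2k/\gamma))$ in which the following holds for every merging rule $M$, with $\hat w=M(A(S_1),\dots,A(S_k))$.*

*(i) There are an $r$-flat problem and an $r$-flat ERM $A$ such that*
$$\mathbb EF(\hat w)\ge(1-\gamma)\,\tfrac\beta2\,[\tilde\tau-r-\gamma D]_+^2 .$$
*If $M$ is plain averaging, $\tilde\tau$ can be replaced by $\bar\tau$.*

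*(ii) If $r\le D/2$, there are an $r$-flat problem and an $r$-flat ERM $A$ such that $\mathbb EF(\hat w)\ge\beta D^2/(16m)$.*

The proof is in Appendix A.2.

*Proof sketch.* For (i), hide a Gaussian center $w^\star$, and let the ERM return $w^\star$ plus a Gaussian vector indexed by the sample. The loss of an example $z$ vanishes within distance $r$ of the convex hull of $w^\star$ and all outputs for samples containing $z$.

The merging error $\hat w-w^\star$ is nearly orthogonal to the vectors associated with a fresh example. Hence the rule must locate $w^\star$ to within roughly $r$. For the least favorable split of the norm between the center and the noise, it cannot do better than roughly $\tilde\tau$. Part (ii) uses one rare example. ∎

Let $\mathcal R_{\rm avg}$ be the supremum of $\mathbb EF(\bar w)$ over all dimensions, $r$-flat problems and $r$-flat ERMs. Let $\mathcal R_{\rm opt}$ be the infimum of the corresponding supremum over all merging rules. Theorem 1, and Theorem 2 with $\gamma\to0$, give the following.

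**Corollary 1.** *For every $k\ge1$ and $0<r\le D$,*
$$\lim_{m\to\infty}\mathcal R_{\rm avg}=\frac\beta2\Big[\frac D{\sqrt k}-r\Big]_+^2,\qquad \lim_{m\to\infty}\mathcal R_{\rm opt}=\frac\beta2\Big[\frac D{1+\sqrt k}-r\Big]_+^2 .$$
*These limits vanish exactly when $k\ge(D/r)^2$ and $k\ge(D/r-1)^2$, respectively. For $r\le D/2$ and every $m$, each risk equals its limit plus $\beta D^2/m$, up to universal constant factors.*

One may ask whether the models need to be flat, or whether it is enough that the problem has a flat minimum. The next theorem, proved in Appendix A.3, shows that it is not enough.

**Theorem 3.** *For every $m$ there is a $D/2$-flat problem with the following properties.*

*(i) For every $D/2$-flat ERM and $k=4$, we have $\mathbb EF(\bar w)=O(\beta D^2/m)$.*

*(ii) There is an ERM $A$ such that $\mathbb EF(\bar w)\ge\beta D^2/(4k)$ for every $k$. Its outputs are as sharp as smoothness allows: $F_S(A(S))=0$ and $F_S^\delta(A(S))=\beta\delta^2/2$ for all $\delta>0$.*

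## 4 SA-GD: Merging algorithmically chosen flat minima

Sharpness-aware gradient descent (SA-GD; Foret et al., 2021; Schliserman et al., 2025) starts at $x_1=0$ and iterates
$$x_{t+1}=x_t-\eta\nabla F_S(x_t+v_t),\qquad v_t\in\arg\max_{\|v\|\le r}F_S(x_t+v).$$
It returns $\frac1T\sum_{t=1}^Tx_t$.

The risk bound of Schliserman et al. (2025, Theorem 4) for one run contains the terms $D^2/(\eta T)+\eta\beta^2r^2T$. Their sum is at least $2\beta Dr$ under every tuning, so the bound does not vanish at a fixed radius. Averaging a fixed number of runs removes the second term.

**Theorem 4.** *Consider a $\rho$-flat problem, $0<r\le\rho$, $\eta\le1/(2\beta)$ and $k\ge(D/r)^2$. Let $w_j$ be the output of $T$ steps of SA-GD on $S_j$. Then for every $T$,*
$$\mathbb EF(\bar w)=O\Big(\frac{D^2}{\eta T}+\frac{\beta D^2}m\Big).$$

The proof is in Appendix B.1. The same mechanism applies when no exactly flat minimum exists and nothing is known about the training algorithm.

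**Theorem 5.** *Consider any problem with $f^r(w,z)\le H$ for all $w\in W$ and $z\in\mathcal Z$, where $H\ge2\beta D^2$. Let $k\ge(D/r)^2$, let $w_1,\dots,w_k$ be adapted, and let $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$\sqrt{F(\bar w)}\;\le\;\sqrt{F^{\,r-D/\sqrt k}(\bar w)}\;\le\;\sqrt{\frac1k\sum_{j=1}^kF^r_{S_j}(w_j)}+10\sqrt{\frac{H\ln(ekm/\delta)}m}.$$

Thus averaging converts empirical flatness into population flatness, at a cost of $D/\sqrt k$ in the radius. By Theorem 2, no bound of this kind on $F(\bar w)$, with a dimension-free remainder vanishing in $m$, holds when $k<(D/r)^2$. The proof is in Appendix B.2.

## 5 Subsampling: Flat minima from a single training set

Splitting $n$ examples into $k$ parts and applying Theorem 1 gives risk $O(k\beta D^2/n)$. Overlapping samples remove the factor $k$ at almost no cost in the number of models.

Given $S\sim\mathcal D^n$, form $S_1,\dots,S_k$ independently, each by keeping every example independently with probability $1/2$. On an empty sample an ERM may return any point of $W$.

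**Theorem 6.** *Let $r>0$, let $A$ be an $r$-flat ERM for an $r$-flat problem, and let $\bar w=\frac1k\sum_jA(S_j)$.*

*(i) If $k\ge(D/r+2)^2$, then $\displaystyle \mathbb EF(\bar w)\le\frac{2\beta D^2}{n+1}$.*

*(ii) If $k\ge(D/r)^2$, then $\displaystyle \mathbb EF(\bar w)\le\frac{2\beta D^2}{n+1}+\frac{2\beta D^2}{k\sqrt{n+1}}$.*

*(iii) If $k<(D/r)^2$, then for every $n$ the supremum of $\mathbb EF(\bar w)$ over all such problems and ERMs is at least $\frac\beta2(D/\sqrt k-r)^2$.*

For $r\le D/2$, the rate in (i) is optimal among all learning algorithms (see the end of Appendix A.2). The proof is in Appendix C.

*Proof sketch.* Leave out one example, and run the recursion of Section 3 with $G$ replaced by the set of flat minima of that example. The halfspace condition may now fail. However, the expected violations for all $n+1$ left-out examples have squares summing to at most $4D^2$, because bounding them is a problem about linear functions.

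An extra $2D/k$ in the flatness radius pays for one violation outright. What remains is controlled by products of two distinct violations, and hence by the square of the expected violation. ∎

## 6 Discussion and Limitations

In smooth SCO, flatness does not guarantee that a model generalizes, but it does determine how many such models must be merged. The number is $\lceil(D/r)^2\rceil$ for plain averaging, and it is infinite when $r=0$. Optimal merging gains exactly one unit in $\sqrt k$.

***Limitations.*** The thresholds are worst-case statements over problems and tie-breaking rules, and a particular algorithm may need fewer models. The models must be trained on different data, since repeating a deterministic ERM on one sample changes nothing. The rate $1/n$ is already attained by stochastic gradient methods (Srebro et al., 2010); the point here is that flatness guarantees it for a fixed number of otherwise arbitrary minimizers. We do not address the cost of evaluating the SAER. In particular, the practical SAM update need not find a flat minimum (Schliserman et al., 2025, Theorem 6).

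***Open questions and future work.*** We do not know whether the rate in Theorem 6(i) holds already at $k=\lceil(D/r)^2\rceil$. It would also be interesting to find the exact threshold for models with unequal flatness radii, and the number of runs that SA-GD actually requires.

## A Proofs for Section 3

### A.1 Proof of Theorem 1

Every non-negative $\beta$-smooth function $h$ on $\mathbb R^d$ satisfies (Srebro et al., 2010)
$$\|\nabla h(w)\|^2\le2\beta h(w).\tag{1}$$

**Lemma 2.** *For such a function $h$, all $w,y\in\mathbb R^d$ and all $r,r'\ge0$,*
$$\sqrt{h^{r'}(w)}\le\sqrt{h^r(y)}+\sqrt{\beta/2}\,\big[\|w-y\|+r'-r\big]_+ .$$

*Proof.* By smoothness and (1),
$$h(x+u)\le h(x)+\sqrt{2\beta h(x)}\,\|u\|+\tfrac\beta2\|u\|^2=\big(\sqrt{h(x)}+\sqrt{\beta/2}\,\|u\|\big)^2 .$$
So $\sqrt h$ is $\sqrt{\beta/2}$-Lipschitz. Every point of $B(w,r')$ is within distance $[\|w-y\|+r'-r]_+$ of $B(y,r)$. ∎

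The next two lemmas assume only that
$$H\ge2\beta D^2\quad\text{and}\quad f^r(w,z)\le H\ \text{ for all }w\in W,\ z\in\mathcal Z.\tag{2}$$
An $r$-flat problem satisfies (2) with $H=2\beta D^2$, by Lemma 2 with $y=w^\star$ and $r'=r$.

We use Bernstein's inequality in Hilbert space (Steinwart and Christmann, 2008, Theorem 6.14). If $\xi_1,\dots,\xi_m$ are independent centered vectors with $\|\xi_i\|\le B$ and $\mathbb E\|\xi_i\|^2\le\sigma^2$, then with probability at least $1-e^{-s}$,
$$\Big\|\frac1m\sum_i\xi_i\Big\|\le\sqrt{\frac{2\sigma^2s}m}+\sqrt{\frac{\sigma^2}m}+\frac{2Bs}{3m}.\tag{3}$$

**Lemma 3.** *Assume (2). Fix a nonempty compact convex set $Q\subseteq W$ and $s\ge1$. With probability at least $1-e^{-s}$ over $S\sim\mathcal D^m$,*
$$\sqrt{\min_QF^r}\le\sqrt{\min_QF_S^r}+9\sqrt{Hs/m}.$$

*Proof.* Let $\mu=\min_QF^r$. We may assume $\mu>0$.

Consider $\int F(w+v)\,d\pi(v)$, for $w\in Q$ and $\pi$ a probability measure on $B(0,r)$. It is convex and continuous in $w$, and linear and weakly continuous in $\pi$. Both domains are compact and convex. By the minimax theorem (Sion, 1958), there is a $\pi$ with
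$$\min_{w\in Q}\int F(w+v)\,d\pi(v)=\mu .$$

Put $g(w,z)=\int f(w+v,z)\,d\pi(v)$. This loss is non-negative, convex and $\beta$-smooth, and it is at most $H$ on $W$. Let $\Phi$ and $\Phi_S$ be its population and empirical risks, so that $\Phi_S\le F_S^r$. Let $y$ minimize $\Phi$ over $Q$. This point does not depend on $S$, and it satisfies $\Phi(y)=\mu$ and $\langle\nabla\Phi(y),x-y\rangle\ge0$ for all $x\in Q$.

Define $\zeta(z)=\big(g(y,z),\,2D\nabla g(y,z)\big)\in\mathbb R^{d+1}$, and let $\zeta_S$ be its average over $S$. Convexity and $\|x-y\|\le2D$ give, for all $x\in Q$,
$$F_S^r(x)\ge\Phi_S(y)+\langle\nabla\Phi_S(y)-\nabla\Phi(y),x-y\rangle\ge\mu-\sqrt2\,\|\zeta_S-\mathbb E\zeta\|.$$

By (1) and (2),
$$\|\zeta(z)\|^2\le(H+8\beta D^2)\,g(y,z)\le5H\,g(y,z).$$
So (3) applies with $\sigma^2=5H\mu$ and $B=2\sqrt5H$. Write $u=\sqrt{Hs/m}$. With probability at least $1-e^{-s}$,
$$\sqrt2\,\|\zeta_S-\mathbb E\zeta\|\le(2+\sqrt2)\sqrt5\,u\sqrt\mu+\tfrac{4\sqrt{10}}3u^2\le8u\sqrt\mu+9u^2 .$$
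On this event $\min_QF_S^r\ge(\sqrt\mu-4u)^2-25u^2$, which implies the claim. ∎

For $\ell\ge0$ and $s\ge1$, define the compact convex set
$$G(\ell,s)=\big\{y\in W:\sqrt{F^r(y)}\le\sqrt\ell+9\sqrt{Hs/m}\big\}.$$
We say that $w$ *passes the test* $(p,G)$ if $G\neq\emptyset$ and
$$\langle p-\Pi_G(p),\,w-\Pi_G(p)\rangle\le0 .$$
Every point of $G$ passes this test.

**Lemma 4.** *Assume (2), and fix $p\in\mathbb R^d$, $\ell\ge0$ and $s\ge1$. With probability at least $1-e^{-s}$, every $w\in W$ with $F_S^r(w)\le\ell$ passes the test $(p,G(\ell,s))$.*

*Proof.* Write $G=G(\ell,s)$. By Lemma 3, a fixed compact convex subset of $W\setminus G$ contains a point with $F_S^r\le\ell$ with probability at most $e^{-s}$.

If $G$ is empty, apply this to $W$. Otherwise, the points that fail the test form the increasing union of the sets
$$Q_i=\{w\in W:\langle p-\Pi_G(p),w-\Pi_G(p)\rangle\ge1/i\},\qquad i=1,2,\dots$$
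Each is compact, convex and disjoint from $G$. Apply the bound to $Q_i$ and let $i\to\infty$. ∎

**Lemma 5.** *If $p'=p+w-y$, then for every $c\in\mathbb R^d$,*
$$\|p'-c\|^2=\|p-c\|^2+\|w-c\|^2-\|y-c\|^2+2\langle p-y,w-y\rangle .$$

*Proof.* Translating $p,p',w,y$ by $-c$ preserves the relation between them, so assume $c=0$. Both sides then equal
$$\|p\|^2+\|w\|^2+\|y\|^2+2\langle p,w\rangle-2\langle p,y\rangle-2\langle w,y\rangle.\qquad∎$$

*Proof of Lemma 1.* Take $H=2\beta D^2$ and $G_s=G(\ell,s)$. Then $G_s=\{y\in W:F^r(y)\le\psi(s)\}$, where
$$\psi(s)=\big(\sqrt\ell+\sqrt{162\,\beta D^2s/m}\big)^2$$
is increasing and concave. Each $G_s$ contains $w^\star$, and $G_s=W$ for $s\ge m$. It suffices to find $y$ with $\|\hat w-y\|\le\tau$ and $\mathbb EF^r(y)\le\psi(8)$.

***The recursion.*** Fix a deterministic $p_0\in\mathbb R^d$. For $j=1,\dots,k$, let $s_j$ be the least integer $s\ge1$ such that $w_j$ passes the test $(p_{j-1},G_s)$. Such an integer exists because $G_m=W$. Set
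$$y_j=\Pi_{G_{s_j}}(p_{j-1}),\qquad p_j=p_{j-1}+w_j-y_j .$$
Summing Lemma 5 over $j$ gives, for every $c$,
$$\|p_k-c\|^2\le\|p_0-c\|^2+\sum_{j=1}^k\|w_j-c\|^2 .\tag{4}$$

The point $p_{j-1}$ is independent of $S_j$. Lemma 4 therefore gives $\Pr(s_j>s)\le e^{-s}$ for all integers $s\ge0$, and so
$$\mathbb Es_j^2\le\sum_{s\ge0}(2s+1)e^{-s}<4 .$$
The average $\bar s=\frac1k\sum_js_j$ then satisfies
$$\mathbb E\bar s^{\,2}\le4 .\tag{5}$$

***Plain averaging.*** Take $p_0=c=0$ and $y=\frac1k\sum_jy_j$. Then $p_k=k(\bar w-y)$, and (4) gives $\|\bar w-y\|\le D/\sqrt k$. By convexity of $F^r$, concavity of $\psi$ and (5),
$$\mathbb EF^r(y)\le\psi(\mathbb E\bar s)\le\psi(2).$$

***Shrunken averaging.*** Let $t_0=1+\lceil\ln k\rceil$. For each integer $t\ge t_0$, put $c_t=\Pi_{G_t}(0)$ and run the recursion from the deterministic point $p_0=(1-\sqrt k)c_t$. Denote the resulting quantities by $p_k^{(t)}$, $y_j^{(t)}$ and $\bar s^{(t)}$.

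Let $t^*$ be the least $t\ge t_0$ for which all of $w_1,\dots,w_k$ pass the test $(0,G_t)$. By Lemma 4 and a union bound, for $i\ge1$,
$$\Pr(t^*\ge t_0+i)\le ke^{-(t_0+i-1)}\le e^{-i}.$$
Hence $\mathbb Et^*\le\ln k+3\le2(1+\sqrt k)$. Cauchy–Schwarz and (5) give
$$\mathbb E\bar s^{(t^*)}=\sum_{i\ge0}\mathbb E\big[\bar s^{(t_0+i)}\mathbf 1\{t^*=t_0+i\}\big]\le\sum_{i\ge0}2e^{-i/2}<6 .$$

Put $c=c_{t^*}$ and
$$y=\frac{\sqrt k\,c+\sum_jy_j^{(t^*)}}{k+\sqrt k}.$$
Passing the test $(0,G_{t^*})$ means that $\langle c,w_j\rangle\ge\|c\|^2$, and so $\|w_j-c\|^2\le D^2-\|c\|^2$. Now (4) yields
$$(k+\sqrt k)^2\|\tilde w-y\|^2=\|p_k^{(t^*)}-c\|^2\le k\|c\|^2+k(D^2-\|c\|^2)=kD^2 .$$
Thus $\|\tilde w-y\|\le D/(1+\sqrt k)$. Finally, by convexity of $F^r$ and concavity of $\psi$,
$$\mathbb EF^r(y)\le\psi\Big(\frac{\sqrt k\,\mathbb Et^*+k\,\mathbb E\bar s^{(t^*)}}{k+\sqrt k}\Big)\le\psi(8).\qquad∎$$

*Proof of Theorem 1.* Apply Lemma 2 with $h=F$, $w=\hat w$ and the point $y$ of Lemma 1. Almost surely,
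$$\sqrt{F^{r'}(\hat w)}\le\sqrt{F^r(y)}+\sqrt{\beta/2}\,[\tau+r'-r]_+ .$$
Take $L^2$ norms and use the bound on $\mathbb EF^r(y)$. ∎

### A.2 Proof of Theorem 2

We use two standard facts. First, $\frac12\operatorname{dist}(\cdot,K)^2$ is convex and $1$-smooth for every nonempty closed convex set $K$. Second, let $X$ be Gaussian with any mean and covariance $\nu^2\,\mathrm{Id}$, and let $h$ be $1$-Lipschitz. Then (Boucheron et al., 2013)
$$\operatorname{Var}h(X)\le\nu^2,\qquad\Pr\big(h(X)\ge\mathbb Eh(X)+t\big)\le e^{-t^2/(2\nu^2)}.\tag{6}$$

*Proof of part (i).* By rescaling, assume $D=\beta=1$. Put $\delta=\gamma/4$ and $N=\lceil k^2m/\delta\rceil$, and let $\mathcal D$ be uniform on $\mathcal Z=[N]$. Let $\mathcal I$ be the family of subsets of $[N]$ of size at most $m$, so $|\mathcal I|\le(eN/m)^m$. Choose
$$d=\Big\lceil\frac2{\delta^2}\ln\frac{|\mathcal I|+1}\delta\Big\rceil .$$
This has the stated order. It also satisfies $(|\mathcal I|+1)e^{-d\delta^2/2}\le\delta$ and $d\ge1/\delta$.

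***A random problem.*** For a general rule, set
$$\tau=\tilde\tau,\qquad a^2=\frac{(1-\delta)^2}{1+\sqrt k},\qquad b^2=\frac{(1-\delta)^2\sqrt k}{1+\sqrt k}.$$
For plain averaging, set $\tau=\bar\tau$, $a=0$ and $b=1-\delta$. In both cases $a^2+b^2=(1-\delta)^2$.

Draw independent vectors $w^\star\sim\mathcal N(0,\frac{a^2}d\mathrm{Id})$ and $u_I\sim\mathcal N(0,\frac{b^2}d\mathrm{Id})$ for $I\in\mathcal I$. Put $x_I=w^\star+u_I$, and define
$$C_z=\operatorname{conv}\big(\{w^\star\}\cup\{x_I:z\in I\}\big),\qquad f(w,z)=\tfrac12\big[\operatorname{dist}(w,C_z)-r\big]_+^2 .$$
This loss is half the squared distance to $C_z+B(0,r)$, so it is convex and $1$-smooth.

Let $I(S)$ be the set of elements of $S$, and let $A(S)=x_{I(S)}$. Then $w^\star$ is an $r$-flat minimum of every $f(\cdot,z)$, and $A(S)$ is an $r$-flat minimum of $F_S$. Extend $M$ to inputs outside $W^k$, by the same formula for plain averaging and by zero otherwise. Write $\Delta=\hat w-w^\star$, and let $z\sim\mathcal D$ be a fresh example.

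***Four events.*** Let $E_1$ be the event that $w^\star$ and all the $x_I$ lie in $W$. Each of these vectors has expected norm at most $1-\delta$ and coordinate variance at most $1/d$. By (6) and a union bound, $\Pr(E_1^c)\le\delta$.

Let $E_2$ be the event that $I(S_1),\dots,I(S_k)$ are distinct and none contains $z$. Then
$$\Pr(E_2^c)\le\Big(\binom k2+k\Big)\frac mN\le\delta .$$
For the remaining two events, condition on samples and a point $z$ satisfying $E_2$. We do not condition on $E_1$.

Let $E_3$ be the event that $\langle\Delta,u_I\rangle\le\delta\|\Delta\|$ for all $I\ni z$. These vectors $u_I$ are independent of $\Delta$. So $E_3$ fails with probability at most $\delta$, by (6) and a union bound.

Let $E_4$ be the event that $\|\Delta\|\ge\tau-3\delta$, and put $\sigma=(1-\delta)\tau$. For plain averaging, $\Delta\sim\mathcal N(0,\frac{\sigma^2}d\mathrm{Id})$. For a general rule, condition further on its $k$ inputs and its internal randomness. The posterior of $w^\star$ is then Gaussian with covariance
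$$\frac1d\Big(\frac1{a^2}+\frac k{b^2}\Big)^{-1}\mathrm{Id}=\frac{\sigma^2}d\,\mathrm{Id}.$$
In both cases $\Delta$ is conditionally Gaussian with this covariance. By (6),
$$\mathbb E\|\Delta\|\ge\sqrt{\sigma^2-\sigma^2/d}\ge\tau-2\delta,$$
and $E_4$ fails with probability at most $e^{-d\delta^2/2}\le\delta$.

***Conclusion.*** All four events hold with probability at least $1-4\delta$. On $E_3$, every $x\in C_z$ satisfies $\langle\Delta,x-w^\star\rangle\le\delta\|\Delta\|$, so $\operatorname{dist}(\hat w,C_z)\ge\|\Delta\|-\delta$. Therefore
$$\mathbb E\big[\mathbf 1_{E_1}f(\hat w,z)\big]\ge(1-4\delta)\,\tfrac12\,[\tau-r-4\delta]_+^2 .$$
Some realization of the Gaussian vectors in $E_1$ has expected risk at least this large. That realization defines an $r$-flat problem and an $r$-flat ERM, as required. ∎

*Proof of part (ii).* For $\varsigma\in\{-1,1\}$, consider the problem on $\{0,\varsigma\}$ with
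$$f(w,0)=0,\qquad f(w,\varsigma)=\tfrac\beta2\big[D-r-\varsigma\langle e_1,w\rangle\big]_+^2 .$$
Give the example $\varsigma$ probability $q=1-2^{-1/m}\ge1/(2m)$. The problem is $r$-flat, with $w^\star=\varsigma De_1$. By convexity, the two population risks satisfy, for every $w$,
$$\tfrac12\big(F_{+}(w)+F_{-}(w)\big)\ge q\,\tfrac\beta2(D-r)^2\ge\frac{\beta D^2}{16m}.\tag{7}$$

Let $A$ return $\varsigma De_1$ if the sample contains $\varsigma$, and $-\varsigma De_1$ otherwise. This is an $r$-flat ERM, and its output is uniform on $\{\pm De_1\}$ in both problems. The law of $\hat w$ is therefore the same in both, and (7) proves the claim. ∎

The same pair of problems, with $m=n$, gives a lower bound for any learner that has $n$ examples. With probability $1/2$ it sees only the zero loss. By (7), its risk on one of the two problems is at least $\beta D^2/(32n)$.

### A.3 Proof of Theorem 3

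We give a construction that is also used in Appendix C. Let $0\le r\le\rho\le r+D$, and let $\mathcal D$ be uniform on $[N]$. Take orthonormal vectors $e_\star$ and $e_I$, for $I\subseteq[N]$. Define
$$K_z=\operatorname{conv}\Big(B(De_\star,\rho)\cup\bigcup_{I\ni z}B(De_I,r)\Big),\qquad f(w,z)=\tfrac\beta2\operatorname{dist}(w,K_z)^2 .$$
This problem is $\rho$-flat, and $A(S)=De_{I(S)}$ is an $r$-flat ERM.

Fix any samples $S_1,\dots,S_k$ and any $z$. Put $J=\{j:z\notin S_j\}$ and $\kappa=\sqrt{1-(\rho-r)^2/D^2}$. We claim that
$$f(\bar w,z)\ge\tfrac\beta2\Big[\frac{\kappa D\sqrt{|J|}}k-r\Big]_+^2 .\tag{8}$$
This is trivial if $J$ is empty. Otherwise let $q=\sum_{j\in J}e_{I(S_j)}$, which satisfies $\|q\|^2\ge|J|$, and consider the unit vector
$$\theta=\kappa\frac q{\|q\|}-\frac{\rho-r}D\,e_\star .$$
The maximum of $\langle\theta,\cdot\rangle$ on each ball defining $K_z$ is $r$. On the other hand, $\langle\theta,\bar w\rangle=\kappa D\|q\|/k$. This proves (8).

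*Proof of Theorem 3.* Take $r=0$, $\rho=D/2$ and $N=4m$. Part (i) is Theorem 1 with flatness radius $D/2$.

For part (ii), we have $\kappa^2=3/4$ and $\mathbb E|J|\ge3k/4$. So (8) gives
$$\mathbb EF(\bar w)\ge\frac{9\beta D^2}{32k}\ge\frac{\beta D^2}{4k}.$$
For $z\in S$, the maximum of $\langle e_{I(S)},\cdot\rangle$ on $K_z$ is $D$. Hence $F_S(A(S)+\delta e_{I(S)})\ge\beta\delta^2/2$. The matching upper bound on $F_S^\delta(A(S))$ follows from Lemma 2. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4

The optimization step follows Schliserman et al. (2025, Lemma 1). We repeat it because we also need to locate the iterates.

Since $r\le\rho$, we have $F_S(w^\star+v_t)=0$. Convexity gives
$$\langle\nabla F_S(x_t+v_t),x_t-w^\star\rangle\ge F_S(x_t+v_t)=F_S^r(x_t).$$
Combining this with (1) and $\eta\le1/(2\beta)$,
$$\|x_{t+1}-w^\star\|^2\le\|x_t-w^\star\|^2-(2\eta-2\beta\eta^2)F_S^r(x_t)\le\|x_t-w^\star\|^2-\eta F_S^r(x_t).$$
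Thus all iterates lie in $B(w^\star,D)$, and so does each $w_j$. Summing over $t$ and using convexity of the SAER gives $F_{S_j}^r(w_j)\le D^2/(\eta T)$.

Plain averaging commutes with translations. We may therefore move the origin to $w^\star$ and apply Theorem 1 with $\ell=D^2/(\eta T)$ and $r'=0$. ∎

### B.2 Proof of Theorem 5

Let $s=\ln(ekm/\delta)$ and $u=\sqrt{Hs/m}$. Write $L_j=F_{S_j}^r(w_j)\in[0,H]$. Let $\ell_j$ be the least element of the grid $\{H/m,2H/m,\dots,H\}$ that is at least $L_j$. Then $\sqrt{\ell_j}\le\sqrt{L_j}+u$.

Starting from $p_0=0$, define
$$y_j=\Pi_{G(\ell_j,s)}(p_{j-1}),\qquad p_j=p_{j-1}+w_j-y_j,$$
with $y_j=0$ if the set is empty. The point $p_{j-1}$ is independent of $S_j$. Apply Lemma 4 at every step and every grid value. With probability at least $1-kme^{-s}\ge1-\delta$, each $w_j$ passes the test $(p_{j-1},G(\ell_j,s))$.

On this event, Lemma 5 gives $\|p_k\|^2\le kD^2$. So $y=\frac1k\sum_jy_j$ satisfies $\|\bar w-y\|\le D/\sqrt k$, and $B(\bar w,r-D/\sqrt k)\subseteq B(y,r)$. Therefore
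$$F^{\,r-D/\sqrt k}(\bar w)\le F^r(y)\le\frac1k\sum_j\big(\sqrt{L_j}+10u\big)^2\le\Big(\sqrt{\tfrac1k\textstyle\sum_jL_j}+10u\Big)^2 .$$
The last step uses concavity of $L\mapsto(\sqrt L+10u)^2$. ∎

## C Proofs for Section 5

We first extend the recursion to allow violations of the halfspace condition. Write $h_C(\theta)=\max_{y\in C}\langle\theta,y\rangle$.

**Lemma 6.** *Let $C\subseteq W$ be nonempty, compact and convex. Let $w_1,\dots,w_k\in W$ be i.i.d., with average $\bar w$, and put*
$$\alpha=\max_{\|\theta\|=1}\mathbb E\big[\langle\theta,w_1\rangle-h_C(\theta)\big]_+ .$$
*Then*
$$\mathbb E\Big[\operatorname{dist}(\bar w,C)-\frac D{\sqrt k}-\frac{2D}k\Big]_+^2\le\alpha^2,\qquad\mathbb E\Big[\operatorname{dist}(\bar w,C)-\frac D{\sqrt k}\Big]_+^2\le\alpha^2+\frac{2D\alpha}k .$$

*Proof.* Let $p_0=0$, $y_j=\Pi_C(p_{j-1})$ and $p_j=p_{j-1}+w_j-y_j$. If $p_{j-1}=y_j$, put $\phi_j=0$. Otherwise put
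$$\theta_j=\frac{p_{j-1}-y_j}{\|p_{j-1}-y_j\|},\qquad\phi_j=[\langle\theta_j,w_j-y_j\rangle]_+ .$$
In the latter case $h_C(\theta_j)=\langle\theta_j,y_j\rangle$. So in both cases $0\le\phi_j\le2D$ and $\mathbb E[\phi_j\mid w_1,\dots,w_{j-1}]\le\alpha$.

Lemma 5 gives
$$\|p_j\|^2\le\|p_{j-1}\|^2+D^2-\|y_j\|^2+2\big(\|p_{j-1}\|+\|y_j\|\big)\phi_j\le\big(\|p_{j-1}\|+\phi_j\big)^2+D^2 .$$
For $x\ge0$ we have $(D\sqrt{j-1}+x)^2+D^2\le(D\sqrt j+x)^2$. By induction, $\|p_k\|\le D\sqrt k+V$, where $V=\sum_j\phi_j$. Since $\frac1k\sum_jy_j\in C$,
$$\operatorname{dist}(\bar w,C)\le\frac D{\sqrt k}+\frac Vk .$$

Let $P=\sum_{i\ne j}\phi_i\phi_j$. Conditioning on the past gives $\mathbb EP\le k^2\alpha^2$ and $\mathbb EV\le k\alpha$. Moreover,
$$V^2\le P+2DV,\qquad[V-2D]_+^2\le[V(V-2D)]_+\le P .$$
Taking expectations proves both bounds. ∎

*Proof of Theorem 6.* Draw $z_1,\dots,z_{n+1}$ independently from $\mathcal D$. Let $\bar w^{(i)}$ be the output of the procedure on this sequence with $z_i$ deleted. Then
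$$\mathbb EF(\bar w)=\frac1{n+1}\sum_{i=1}^{n+1}\mathbb Ef(\bar w^{(i)},z_i).\tag{9}$$
Condition on $z_1,\dots,z_{n+1}$. The set $C_i=\{w\in W:f^r(w,z_i)=0\}$ is nonempty, compact and convex. Lemma 2 gives
$$f(w,z_i)\le\tfrac\beta2\big[\operatorname{dist}(w,C_i)-r\big]_+^2 .\tag{10}$$

***Bounding the violations.*** Let $\xi$ be uniform on $\{-1,1\}^{n+1}$. Let $X(\xi)$ be the output of $A$ on the subsequence $(z_i:\xi_i=-1)$. Then $\bar w^{(i)}$ is the average of $k$ independent draws from the law of $X(\xi)$ given $\xi_i=1$.

Let $\alpha_i$ be the quantity in Lemma 6 for this law and the set $C_i$, and let $\theta_i$ be a unit vector attaining it. Neither depends on $\xi$. When $\xi_i=-1$ we have $X(\xi)\in C_i$, because the losses are non-negative. Hence
$$\alpha_i=2\,\mathbb E\Big[\xi_i\big[\langle\theta_i,X(\xi)\rangle-h_{C_i}(\theta_i)\big]_+\Big].$$

We use the contraction lemma (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9). For a bounded set $U\subseteq\mathbb R^{n+1}$ and $1$-Lipschitz functions $g_i$, it states that
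$$\mathbb E\sup_{u\in U}\sum_i\xi_ig_i(u_i)\le\mathbb E\sup_{u\in U}\sum_i\xi_iu_i .$$
Applying it with $u_i=\alpha_i\langle\theta_i,x\rangle$ for $x\in W$, we get
$$\sum_i\alpha_i^2\le2\,\mathbb E\sup_{x\in W}\sum_i\xi_i\big[\alpha_i\langle\theta_i,x\rangle-\alpha_ih_{C_i}(\theta_i)\big]_+\le2D\,\mathbb E\Big\|\sum_i\xi_i\alpha_i\theta_i\Big\|\le2D\Big(\sum_i\alpha_i^2\Big)^{1/2}.$$
Therefore
$$\sum_i\alpha_i^2\le4D^2,\qquad\sum_i\alpha_i\le2D\sqrt{n+1}.\tag{11}$$

***Part (i).*** If $k\ge(D/r+2)^2$, then
$$r\ge\frac D{\sqrt k-2}\ge\frac D{\sqrt k}+\frac{2D}k .$$
By (10) and the first bound of Lemma 6, the conditional expectation of $f(\bar w^{(i)},z_i)$ is at most $\frac\beta2\alpha_i^2$. The claim follows from (9) and (11).

***Part (ii).*** If $r\ge D/\sqrt k$, the second bound of Lemma 6 gives $\frac\beta2(\alpha_i^2+2D\alpha_i/k)$ instead. Apply (9) and (11) again.

***Part (iii).*** Use the construction of Appendix A.3 with $\rho=r$, so that $\kappa=1$. A fresh example lies outside $S$ with probability at least $1-n/N$, and in that case $|J|=k$. By (8),
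$$\mathbb EF(\bar w)\ge\Big(1-\frac nN\Big)\frac\beta2\Big(\frac D{\sqrt k}-r\Big)^2 .$$
Letting $N\to\infty$ completes the proof. ∎
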